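# Lower Bounds for Prefix and Basic Isotonic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Unconditional lower bounds are given for the Prefix and Basic $L_\infty$ isotonic regressions on a directed acyclic graph (DAG) with $n$ vertices, and for their extensions to penalty functions. When arbitrary simple penalties are accessed through unit-time calls, every DAG requires a number of calls proportional to the size of its transitive closure, and this is tight. The main result concerns penalties that cross at most once, as the error rays of weighted data do. For these the worst-case number of calls is $n^{4/3}$, up to logarithmic factors. A randomized algorithm that is correct for all such penalties needs $\Omega(n^{4/3}/\log^5 n)$ calls on some DAGs of bounded degree. On every DAG, $O(n^{4/3}\log^5 n)$ expected calls suffice if other work is not counted. Algorithms specialized to weighted data need $\Omega(n\log n)$ operations on a linear order in the algebraic computation tree model.

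**Keywords:** isotonic regression, $L_\infty$, minimax, penalty function, lower bound, pseudoline

## 1 Introduction

Let $G=(V,E)$ be a connected DAG with $n$ vertices and $m$ edges. Write $u\prec v$ if $u\ne v$ and there is a path from $u$ to $v$, and let $m^*$ be the number of such pairs. Each vertex has a data value $f(v)$ and a penalty $p_v(t,f(v))$ for being assigned the value $t$. A *minimax isotonic regression* is an order-preserving function $g:V\to\mathbb R$ minimizing
$$\max_{v\in V}\ p_v(g(v),f(v)).$$
*Weighted data* is the case $p_v(t,y)=w(v)|t-y|$, which gives weighted $L_\infty$ regression.

The optimum is usually not unique, and for weighted data some optimum can be found quickly. Stout [17], improving on Kaufman and Tamir [11], took $O(m\log n)$ time. Later this became $O(m)$ expected time [12], and $O(n)$ worst-case time on trees and grids of fixed dimension [16]. However, the regressions produced can decrease when the data increases.

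The classical Basic regression [18] and the Prefix regression introduced in [17] do not have this defect, but their algorithms are slower. For weighted data on a tree, Prefix is computed in [17] in $O(n\log n)$ time by merging envelopes of rays. For arbitrary DAGs it is computed from the transitive closure. For simple penalty functions, defined below, the time is $O(n^2)$ even on a linear order. We know of no published superlinear lower bound for Prefix or Basic.

Section 3 shows that with simple penalties both regressions need $\Theta(m^*)$ calls on *every* DAG. Hence the Prefix bounds in Theorem 13 c) and Corollary 14 of [17] are optimal. It also shows that the $O(n\log n)$ bound for weighted data is optimal on linear orders, among algebraic computation trees. In contrast, an unspecified minimax regression takes only $O(m)$ expected time for all simple penalties.

Envelopes are efficient because two rays cross at most once, so it is natural to ask how far this property alone can take one. Sections 4 and 5 give the answer: the number of calls drops to $n^{4/3}$, up to logarithmic factors, and no further, even when $m\le 2n$. The hard input is ordinary weighted data, although the bound applies only to algorithms that are correct for all penalties crossing at most once. Section 6 discusses what remains open.

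## 2 Background

The exponent $4/3$ is familiar from Hopcroft's problem of detecting incidences between $n$ points and $n$ lines. Erickson [9] proved an $\Omega(n^{4/3})$ bound for partitioning algorithms, and Chan and Zheng [4] gave an $O(n^{4/3})$ algorithm. Range searching among pseudolines is studied in [1, 3].

Two further issues arise here. For the lower bound, using the incidence graph as the DAG would only show that about $m$ calls are needed, so the incidences must be routed through a sparse graph. For the upper bound, we can only evaluate the curves, and so have no direct access to their dual points.

### 2.1 Penalties and Calls

As in [17], a penalty $p$ is *simple* if it is continuous in each argument, $p(y,y)=0$, and $p(t,y)$ strictly increases when either argument moves away from the other. All penalties below are simple. The *falling branch* $F_v(t)$ is $p_v(t,f(v))$ for $t\le f(v)$ and is 0 otherwise. The *rising branch* $R_v(t)$ is $p_v(t,f(v))$ for $t\ge f(v)$ and is 0 otherwise.

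If $f(u)\ge f(v)$ there is a unique $t\in[f(v),f(u)]$ with $F_u(t)=R_v(t)$. It is denoted $\mathrm{pmean}(u,v)$, and the common value is $\mathrm{pmean\_err}(u,v)$. If also $u\preceq v$, then $u,v$ is a *violating pair*.

An algorithm knows $G$ and $f$ and learns about the penalties through *calls*. A call returns one of the quantities that [17] assumes to take unit time:

- a value $p_v(t,y)$;
- an $\epsilon$-window $\{t:p_v(t,y)\le\epsilon\}$;
- pmean and pmean_err of two vertices.

The data values supplied to these calls need not be the actual ones. A randomized algorithm is *correct* for a class of inputs if on each of them it gives the right output with probability at least $2/3$.

The penalties are *single-crossing* if, for all $u$ and $v$, the sign of $F_u-F_v$ is monotone on $(-\infty,\min\{f(u),f(v)\}]$ and the sign of $R_u-R_v$ is monotone on $[\max\{f(u),f(v)\},\infty)$. Weighted data is single-crossing. So are simple penalties $w(v)\,\phi(|t-y|)$ with $\phi$ log-concave, such as powers and Huber's loss, since the ratio of two branches is then monotone.

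For single-crossing penalties we also permit a *crossing call*. It returns the subset of the above interval on which $F_u=F_v$, or on which $R_u=R_v$. This is the operation needed to build envelopes.

### 2.2 Basic and Prefix

$\mathrm{Basic}(z)$ is the pmean of a violating pair $u\preceq z\preceq v$ of maximum pmean_err. Prefix is given by
$$\mathrm{pre}(z)=\max\{\mathrm{pmean}(u,z):u\preceq z,\ f(u)\ge f(z)\},\qquad \mathrm{Prefix}(z)=\min\{\mathrm{pre}(y):y\succeq z\}.$$

**Lemma 1** *Let $A\subseteq\{u:u\preceq z\}$ and $B\subseteq\{v:v\succeq z\}$ both contain $z$, and let $D=\max_{u\in A}F_u$ and $U=\max_{v\in B}R_v$. Then $D-U$ is strictly decreasing and has a zero $t^*$, which is the unique minimizer of $\max\{D,U\}$. Every violating pair in $A\times B$ of maximum pmean_err has pmean $t^*$ and pmean_err $D(t^*)$.*

*Proof:* $D$ is continuous and nonincreasing, is strictly decreasing where it is positive, is positive to the left of $f(z)$, and is eventually 0. $U$ has the mirror-image properties. This gives the claims about $t^*$.

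Let $e^*=D(t^*)$. If $e^*=0$ then $f(u)\le f(z)\le f(v)$ for all $u\in A$ and $v\in B$, and every violating pair has pmean $f(z)=t^*$. Otherwise, vertices attaining $D(t^*)$ and $U(t^*)$ form a violating pair with pmean $t^*$ and pmean_err $e^*$. Any violating pair with pmean $t$ has pmean_err at most $\min\{D(t),U(t)\}$, which is less than $e^*$ if $t\neq t^*$. $\square$

If $A$ and $B$ are as large as possible then $t^*=\mathrm{Basic}(z)$, and if instead $B=\{z\}$ then $t^*=\mathrm{pre}(z)$. Since always $\mathrm{pre}(y)\ge f(y)$, we obtain the following.

*Observation:* Suppose $f(z)\le t$, and $f(y)>t$ for all $y\succ z$. Then each of $\mathrm{Basic}(z)>t$ and $\mathrm{Prefix}(z)>t$ holds iff some $u\prec z$ has $F_u(t)>R_z(t)$.

Lemma 1 also shows that $\mathrm{Basic}(z)$ and $\mathrm{pre}(z)$ solve LP-type problems of combinatorial dimension at most 2. One minimizes $e$ subject to $F_u(t)\le e$ for $u\in A$ and $R_v(t)\le e$ for $v\in B$, with the two constraints of $z$ imposed in every subproblem. Testing a constraint, or solving a subproblem of constant size, takes $O(1)$ calls.

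We use two known algorithms for such a problem with $N$ constraints. The first takes $O(N)$ expected time [13]. The second is Clarkson's reweighting algorithm [7, 10]. In each round it solves a subproblem of constant size and needs the list of constraints violated by that solution. Whatever has happened before, a round is successful with probability at least $1/2$, and the optimum is found within $O(\log N)$ successful rounds.

### 2.3 Variants of Weighted Data

Let $\tau(s)=\max\{0,\ 1/4-|s|/2\}$. Given weighted data, let $u$ be a vertex with $w(u)\ge1$ and let $x\le f(u)-1/2$ be an integer. The *variant* $(u,x)$ is the input obtained by changing only the penalty of $u$, to
$$p_u(t,y)=w(u)|t-y|+\tau(t-y+f(u)-x).$$
This penalty is simple, since the slopes of $\tau$ are at most $1/2$ in absolute value. The change adds $\tau(t-x)$ to $F_u$ and affects no other branch.

A call other than a crossing call has its answer changed by at most one variant. To see this, note that it involves the negative values of $t-y$ for at most one vertex, and at only one argument. That argument is either specified in the call or is the unique solution of an equation. If the added term vanishes there, the same argument is still the unique solution. The added terms for different $x$ are nonzero on disjoint sets.

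The next lemma is the block sensitivity argument of Nisan [14].

**Lemma 2** *Suppose that $M$ variants each change the right output, and that no call has its answer changed by more than $c$ of them. An algorithm that is correct on the weighted data and on these variants makes at least $M/(3c)$ calls, in expectation, on the weighted data.*

*Proof:* Run the algorithm on the weighted data and on one variant, using the same random choices. The outputs differ with probability at least $1/3$. They can differ only if the first run makes a call whose answer the variant changes. Sum over the variants. $\square$

## 3 Arbitrary Partial Orders

In this section the vertices are numbered $1,\dots,n$ in topological order.

**Theorem 3** *For every DAG there is weighted data on which any algorithm that is correct for Prefix, or for Basic, for all simple penalties makes at least $m^*/12$ calls in expectation. Given the transitive closure, both regressions can be determined in $O(m^*)$ expected time.*

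*Proof:* Choose $Z\subseteq V$ so that at least $m^*/4$ pairs $u\prec z$ have $u\notin Z$ and $z\in Z$. A random subset achieves this in expectation. For $u\notin Z$ and $z\in Z$ let
$$f(u)=n+1+\frac{u}{8n},\quad w(u)=1,\qquad f(z)=z-\frac12,\quad w(z)=2\Big(n+\frac98-z\Big).$$
The Observation applies to each $z\in Z$ with $t=z$. Predecessors in $Z$ have falling branch 0 at $z$, while for $u\notin Z$,
$$R_z(z)-\tfrac18<F_u(z)\le R_z(z).$$
Thus both regressions are at most $z$ at the vertex $z$. If $u\prec z$ and $u\notin Z$, the variant $(u,z)$ raises $F_u(z)$ by $1/4$, and then both regressions exceed $z$ there. Apply Lemma 2 with $c=1$.

For the upper bound, solve the LP-type problem of each vertex. These problems have $O(m^*)$ constraints in total. $\square$

A linear order has $m^*=n(n-1)/2$, and a $d$-dimensional grid has $m^*\ge n^2/2^d-n$. So for fixed $d$ both require $\Omega(n^2)$ calls.

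In the variants just used, two falling branches meet at most twice where they are positive, and the rising branches are rays. Thus, without crossing calls, allowing a second crossing already forces quadratic time. The theorem also shows that Basic needs only linear expected work per vertex, whereas [17] suggested that quadratic work might be needed.

For algorithms that are given the weights, a similar arrangement yields a weaker bound. Let $\sigma(u)$ be the number of successors of $u$, and let $\lg=\log_2$.

**Theorem 4** *For every DAG, an algebraic computation tree that determines Prefix, or Basic, for all weighted data has depth $\Omega\big(\sum_u\lg(1+\sigma(u))\big)-O(n)$. For linear orders, and grids of fixed dimension, this is $\Omega(n\log n)$.*

*Proof:* For $Z\subseteq V$ let $d(u)$ be the number of successors of $u$ in $Z$. When $\sigma(u)>0$, concavity gives $\lg(1+d(u))\ge \frac{d(u)}{\sigma(u)}\lg(1+\sigma(u))$. Averaging over all subsets, some $Z$ has
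$$\sum_{u\notin Z}\lg(1+d(u))\ge\frac14\sum_u\lg(1+\sigma(u)).$$

Let $T=2n+2$. For $z\in Z$ set $f(z)=z-1/2$ and $w(z)=2(T-z)^2$. For $u\notin Z$, given a parameter $s_u\in[0,n+1]$, choose $f(u)$ and $w(u)$ so that
$$F_u(t)=(T-t)^2-(t-s_u)^2+1/16\qquad\text{for }t\le f(u).$$
This is a linear function of $t$ with negative slope, and its zero $f(u)$ exceeds $n+1$.

By the Observation, the regression is at most $z$ at every $z\in Z$ iff $|s_u-z|\ge1/4$ whenever $u\notin Z$, $z\in Z$ and $u\prec z$. The set of such parameter vectors has $\prod_{u\notin Z}(1+d(u))$ connected components. Membership in it can be decided by one regression and $O(n)$ further operations. By Ben-Or's theorem [2], deciding a subset of $\mathbb R^k$ with $C$ components takes depth $\Omega(\log C)-O(k)$.

Finally, in a $d$-dimensional grid at least $n/2^d$ vertices have $1+\sigma(u)\ge n/2^d$. $\square$

These bounds are the price of choosing Prefix or Basic, rather than of minimax regression itself. The following carries the random sampling approach of Kyng, Rao and Sachdeva [12] over to penalties.

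**Proposition 5** *For simple penalties on any DAG, some minimax isotonic regression can be determined in $O(m)$ expected time.*

*Proof:* Let $e(z)$ be the largest pmean_err of a violating pair $u\preceq z\preceq v$. For one $z$ this is the value of an LP-type problem, so it takes $O(m)$ expected time. If $[a_v,b_v]$ are the $\epsilon$-windows, then $e(z)>\epsilon$ iff $\max_{u\preceq z}a_u>\min_{v\succeq z}b_v$. Hence all such $z$ can be found in $O(m)$ time.

Choose a random end $z$ of a random edge, set $\epsilon=e(z)$, and delete all vertices $y$ with $e(y)\le\epsilon$. Repeat until no edge remains. A violating pair with pmean_err above $\epsilon$ keeps all of its connecting paths, so the remaining vertices keep their values of $e$. In expectation at most half of the edge ends have $e>\epsilon$, so at most half of the edges remain. The total expected time is therefore $O(m)$.

The last $\epsilon$ is the maximum of $e$, which is a lower bound on the regression error. Using its windows, the isotonic function $g(v)=\max\{\min f,\ \max_{u\preceq v}a_u\}$ satisfies $a_v\le g(v)\le b_v$ for all $v$. $\square$

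## 4 Single-Crossing Penalties on Sparse DAGs

**Theorem 6** *For every sufficiently large $n$ there is a connected DAG with $n$ vertices, all of indegree and outdegree at most 2, and weighted data on it, with the following property. Any algorithm that is correct for Prefix, or for Basic, for all single-crossing penalties makes $\Omega(n^{4/3}/\log^5n)$ calls in expectation on this data. This holds even if crossing calls are permitted.*

We use Elekes's grid [8] of lines $y=ax+b$, with integers $0\le a,x<K$ and $0\le b<K^2$. It has $O(K^3)$ points and lines and $K^4$ incidences. The DAG will contain a path from each line to every point on it, and no path from a line to a point below it.

The DAG is obtained from a small network whose distances form the multiplication table. Chang, Gawrychowski, Mozes and Weimann [5] constructed networks of near-linear size for unit-Monge matrices. The multiplication table is not one of these, so we give a direct construction, which splits indices as in the fast Fourier transform.

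**Lemma 7** *For $K=2^k\ge2$ there is a DAG $N_K$ with integer edge lengths, $O(Kk^{\lg12})$ vertices, and indegrees and outdegrees at most 2, having sources $\mathrm{in}_a$ and sinks $\mathrm{out}_x$, $0\le a,x<K$, such that the distance from $\mathrm{in}_a$ to $\mathrm{out}_x$ is $ax$.*

*Proof:* $N_2$ is a complete bipartite graph. Note that $N_K$ also realizes any integer table $\kappa ax+g(a)+h(x)$ with integer $\kappa>0$: multiply the lengths by $\kappa$ and attach one edge to each source and sink. Lengths may be negative.

For $k\ge2$ let $B=2^{\lceil k/2\rceil}$, $L=2^{\lfloor k/2\rfloor}$ and $H=L/2$. First consider only indices of the form
$$a=2Ba_1+a_0,\quad x=2Bx_1+x_0,\qquad 0\le a_0,x_0<B,\quad 0\le a_1,x_1<H.$$
For an integer $c$ with $|c|<H$ define
$$\begin{aligned}\alpha&=2B^2(a_1+c)^2+2Ba_0(a_1+c),\\ \gamma&=2B^2(x_1-c)^2+2Bx_0(x_1-c)-2B^2c^2.\end{aligned}$$
With $\delta=x_1-a_1-c$, expanding both sides shows that
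$$\alpha+a_0x_0+\gamma=ax+2B\delta\,(B\delta+x_0-a_0).$$
Since $|x_0-a_0|<B$, the last term is never negative. It vanishes for $c=x_1-a_1$. Therefore $ax=\min_c(\alpha+a_0x_0+\gamma)$.

This minimum is realized in three stages.

1. For each $a_0$, a copy of $N_L$ realizes $\alpha$ as a table in $a_1$ and $c$. This is possible because $\alpha$ is $4B^2a_1(c+H)$ plus functions of one of these variables, and $0\le c+H<L$.
2. For each $c$, a copy of $N_B$ realizes $a_0x_0$.
3. For each $x_0$, a copy of $N_L$ realizes $\gamma$ as a table in $c$ and $x_1$. Here $\gamma$ is $4B^2(H-c)x_1$ plus functions of one of these variables.

Using edges of length 0, join sink $c$ of copy $a_0$ in stage 1 to source $a_0$ of copy $c$ in stage 2. Likewise join sink $x_0$ of copy $c$ in stage 2 to source $c$ of copy $x_0$ in stage 3. A path from source $a_1$ of copy $a_0$ to sink $x_1$ of copy $x_0$ passes through exactly one stage 2 copy $c$, and the shortest such path has length $\alpha+a_0x_0+\gamma$.

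An arbitrary pair of indices is uniquely $(a+Bi,\ x+Bj)$, with $a,x$ as above and $i,j\in\{0,1\}$. For fixed $i$ and $j$, their product differs from $ax$ by a function of $a$ plus a function of $x$. So use four copies of the three-stage network, one for each $(i,j)$. Join each new source and each new sink to the two copies in which its index occurs. All indegrees and outdegrees remain at most 2.

If $N_K$ has $K\,s(k)$ vertices, then
$$s(k)\le 8\,s(\lfloor k/2\rfloor)+4\,s(\lceil k/2\rceil)+O(1),$$
and hence $s(k)=O(k^{\lg12})$. $\square$

*Proof of Theorem 6:* For each $a$ and $x$ fix a shortest path $P_{ax}$ from $\mathrm{in}_a$ to $\mathrm{out}_x$ in $N_K$. For a vertex $q$ on it, let $\ell_{ax}(q)$ be the length of the part ending at $q$.

Suppose $q$ also lies on $P_{a'x'}$. Following $P_{a'x'}$ to $q$ and then continuing along $P_{ax}$ gives
$$\ell_{a'x'}(q)+ax-\ell_{ax}(q)\ge a'x,$$
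so $\ell_{ax}(q)-\ell_{a'x'}(q)\le(a-a')x<K^2$. Thus all of these lengths at $q$ lie in an interval of length less than $K^2$.

The vertices of $G$ are the pairs $(q,\ b+\ell_{ax}(q))$, where $q$ is on $P_{ax}$ and $0\le b<K^2$. There are fewer than $2K^2$ of them for each $q$, and so $O(K^3k^{\lg12})$ in all. For each edge $(q,q')$ of length $\ell$, add an edge from $(q,h)$ to $(q',h+\ell)$ whenever both are vertices.

Call $(\mathrm{in}_a,b)$ a *line vertex* and $(\mathrm{out}_x,y)$ a *point vertex*. Point vertices are sinks. A path in $G$ projects to a path in $N_K$, and each $P_{ax}$ lifts to $G$, so
$$(\mathrm{in}_a,b)\prec(\mathrm{out}_x,y)\ \text{ implies }\ y\ge ax+b,\qquad\text{and}\qquad(\mathrm{in}_a,b)\prec(\mathrm{out}_x,ax+b).\tag{1}$$

Every component of $G$ contains a line vertex. Choose one in each, order the components, and for each two consecutive components add a new source with edges to their chosen vertices. This makes $G$ connected, and preserves (1) and the degree bounds. Take $K$ to be the largest power of 2 for which the bound on the number of vertices is at most $n$, and subdivide an edge until there are exactly $n$. Then $K^3=\Omega(n/\log^{\lg12}n)$. Since $\frac43\lg12<5$, we have $K^4=\Omega(n^{4/3}/\log^5n)$.

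The data is as follows.

- A line vertex $u=(\mathrm{in}_a,b)$ has $w(u)=K-a$ and $f(u)=(K^2+b)/(K-a)\ge K$. Thus $F_u(t)=at+b+K(K-t)$ for $t\le f(u)$.
- A point vertex $z=(\mathrm{out}_x,y)$ has $f(z)=-1$ and $w(z)=(y+K(K-x))/(x+1)$. Thus $R_z(x)=y+K(K-x)$.
- Every other vertex has value $-1$ and weight 1.

By (1), every predecessor $u$ of $z=(\mathrm{out}_x,y)$ has $F_u(x)\le R_z(x)$. By the Observation, both regressions are at most $x$ at $z$.

Now consider the $K^4$ variants $(u,x)$, where $u=(\mathrm{in}_a,b)$ and $0\le x<K$. For $z=(\mathrm{out}_x,ax+b)$ we have $u\prec z$, and in the variant $F_u(x)=R_z(x)+1/4$. Both regressions then exceed $x$ at $z$, so each of these variants changes the output.

Each variant is also single-crossing. Only pairs $F_u,F_v$ need to be checked.

- If $v$ is a line vertex with a different weight, the slopes originally differed by at least 1. After adding $\tau$ the difference $F_u-F_v$ is still strictly monotone.
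- If $v$ is a line vertex with the same weight, the branches were parallel and at least 1 apart, so they still do not meet.
- For any other $v$, the relevant interval is $(-\infty,-1]$, on which nothing has changed.

It follows that the variant $(u,x)$ changes the answer to a crossing call on $F_u,F_v$ only if the original lines meet at some $t$ with $|t-x|<1/2$. So a crossing call is affected by at most two variants, one for each of its vertices. Lemma 2, with $c=2$, gives at least $K^4/6$ calls. $\square$

## 5 A Matching Number of Calls

The exponent in Theorem 6 cannot be raised, even by using dense DAGs.

**Theorem 8** *For single-crossing penalties on any DAG, Prefix and Basic can be determined using $O(n^{4/3}\log^5n)$ calls in expectation. The output is always right, and no crossing calls are used. Work other than calls is not counted.*

The proof reduces to a combinatorial problem. An *order system* consists of a set $C$, total orders $<_1,\dots,<_k$ on it, and sets $A_1,\dots,A_k\subseteq C$. Each pair of elements changes its relative order at most once as the *time* $j$ increases, and $A_j$ is closed upwards in $<_j$. A *test* either compares two elements in one order, or asks whether an element is in some $A_j$. To *solve* the system is to determine every $A_j$. Restricting to some of the elements and some of the times again gives an order system.

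*Proof of Theorem 8:* Run Clarkson's algorithm simultaneously on the $n$ LP-type problems that define Basic, or pre. By a Chernoff bound and a union bound, the expected number of rounds until all have finished is $O(\log n)$. Prefix is obtained from pre without further calls.

In each round the small subproblems take $O(n)$ calls, and yield at most $n$ points $(t_j,e_j)$ with $e_j\ge0$. Number these so that $t_1\le t_2\le\cdots$. It suffices to determine the sets $A_j=\{u:F_u(t_j)>e_j\}$, and the corresponding sets for the rising branches, which are handled symmetrically.

Let $\tilde F_u(t)$ be $F_u(t)$ for $t\le f(u)$ and $f(u)-t$ otherwise. The sign of $\tilde F_u-\tilde F_v$ is constant on $[\min\{f(u),f(v)\},\infty)$, so by single-crossing it is monotone on all of $\mathbb R$. Let $<_j$ order the vertices by $\tilde F_u(t_j)$, breaking ties by a fixed numbering. This is an order system, and a test takes at most two calls. Lemma 10 shows that it can be solved with $O(n^{4/3}\log^4n)$ expected tests. $\square$

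Lemma 10 relies on a sweep that is efficient when there are few times. Like the duality algorithm of Agarwal and Sharir [1], it keeps together the curves that have not yet been distinguished. The envelopes are maintained as in Overmars and van Leeuwen [15].

**Lemma 9** *An order system with $N\ge1$ elements and $k$ times can be solved with $O\big((N+k\sqrt N)\lambda^3\big)$ tests, where $\lambda=\lg(N+k)$.*

*Proof:* We show that $O(N\lambda^3+k^2\lambda)$ tests suffice. The lemma follows by treating the times in batches of $\lceil\sqrt N\rceil$.

Sort $C$ by $<_1$ and fix a balanced binary tree with the elements as its leaves, in this order. The *table* of a set $X\subseteq C$ records, for each node and each time, the highest and lowest elements of $X$ below that node, if there are any.

Suppose the two children of a node contain nonempty subsets $X_1,X_2$ of $X$, with $X_1$ below $X_2$ in $<_1$. Once an element of $X_1$ is above all of $X_2$, it has changed order with each of them, and so it stays above them. Similarly, once an element of $X_2$ is below all of $X_1$, it stays below them. Hence the entries of the node can be obtained from those of its children by two binary searches over time. Building the table takes $O(|X|\lambda)$ tests, and deleting an element takes $O(\lambda^2)$.

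Given the table, $X\cap A_j$ can be found from the root down. Test the highest and lowest elements at a node, and descend only if the answers differ. If the smaller of $X\cap A_j$ and $X\setminus A_j$ has $s$ elements, this takes $O(1+s\lambda)$ tests, since we descend only from ancestors of those $s$ elements.

Now process the times in order. Just before time $j$, the *pattern* of $u$ is $\{i<j:u\in A_i\}$. Elements with the same pattern form a *class*, and we keep a table for each class. The *level* of a class is the size of its pattern, so there are at most $j$ levels.

Let $X$ and $Y$ be different classes of the same level. Each pattern contains a time missing from the other. Thus, interchanging $X$ and $Y$ if necessary, there are $i<i'<j$ such that $A_i$ contains $X$ and misses $Y$, while $A_{i'}$ contains $Y$ and misses $X$. Every element of $Y$ passed every element of $X$ between times $i$ and $i'$. Therefore all of $Y$ is above all of $X$ at time $j$.

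So the classes of one level are linearly ordered at time $j$, and their order is known from the patterns. A binary search finds the lowest class, if any, whose highest element is in $A_j$. The classes above it lie in $A_j$, and those below it miss $A_j$. Only this class can be split. If it is, delete the smaller part from its table and build a new table for that part.

The binary searches take $O(k^2\lambda)$ tests in total. A split whose smaller part has $s$ elements takes $O(s\lambda^2)$ tests. An element is in the smaller part at most $\lg N$ times, so all splits take $O(N\lambda^3)$ tests. $\square$

The final step is a vertical decomposition of a random sample, following Clarkson [6].

**Lemma 10** *An order system with $n$ elements and at most $n$ times can be solved with $O(n^{4/3}\log^4n)$ tests in expectation.*

*Proof:* Form a sample by $r=\lceil n^{1/3}\rceil$ independent uniform draws from $C$. Add to the sample two artificial elements, one always lowest and in no $A_j$, the other always highest and in every $A_j$. Test each sample element for membership in each $A_j$. For each sample element and each element of $C$, use binary search to find their order at all times. This takes $O(nr\log n)$ tests.

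The *type* of time $j$ is the triple $(S,s^-,s^+)$, where $S$ is the part of the sample in $A_j$, $s^+$ is the lowest element of $S$, and $s^-$ is the highest sample element outside $S$.

There are $O(r^2)$ types. Indeed, one can pass through the successive orders of the sample by adjacent transpositions, interchanging each pair at most once. The first order admits at most $r+1$ triples, and each transposition creates at most three more.

Fix a type, and let $i$ and $i'$ be its first and last times. An element that is at or below $s^-$ at both $i$ and $i'$ is so at all times between, and hence is outside $A_j$ for every $j$ of this type. Likewise, an element that is at or above $s^+$ at both $i$ and $i'$ is in every such $A_j$. Let $X$ be the set of remaining elements. It is known without further tests, and it contains no sample element.

The set $X$ is determined by $(s^-,s^+,i,i')$, so it belongs to a family of $O(n^4)$ sets that does not depend on the sample. A fixed set with more than $N=6(n/r)\ln n$ elements is missed by the sample with probability at most $n^{-6}$. Thus, with probability $1-O(n^{-2})$, every type has $|X|\le N$.

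For each type, apply Lemma 9 to $X$ and the times of that type. When all $|X|\le N$, the total number of tests is
$$O\big((r^2N+n\sqrt N)\log^3n\big)=O(n^{4/3}\log^4n).$$
Otherwise it is $O(n^2\log^3n)$, which contributes only $O(\log^3n)$ to the expectation. $\square$

## 6 Final Comments

For simple penalties, the cost of choosing among minimax regressions can now be stated without any complexity assumption. On a linear order some regression can be found in $O(n)$ expected time, while Prefix and Basic require $\Omega(n^2)$ calls. Restricting to single-crossing penalties lowers the worst-case number of calls over all DAGs to $n^{4/3}$, up to logarithmic factors, and a polynomial gap remains on DAGs of bounded degree. Thus crossing once, the property behind error envelopes, is not enough to extend the near-linear Prefix algorithm from trees to sparse DAGs.

Two limitations should be noted. Theorem 6 does not rule out a faster algorithm that is correct only for weighted data and exploits the arithmetic of straight lines. For such algorithms we have proved only Theorem 4. Also, Theorem 8 bounds calls rather than time, since its algorithm uses the partial order freely.

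It would be interesting to know whether the bound of Theorem 6 holds for weighted data when an algorithm may only compare intersections of rays, and to remove the logarithmic gap between Theorems 6 and 8.
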